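\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Proposition}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\Geq}{G_\textnormal{eq}}
\newcommand{\Gneq}{G_\textnormal{neq}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\te}{^{(t)}}
\newcommand{\tee}{^{(t+1)}}

\title{Asymptotic Stability in Reservoir Computing\\by Nested Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reservoir Computing relies on a random recurrent network forgetting its initial state. For infinitely large reservoirs, this property is decided by a recursion on two scalars. Dong, B\"orve, Rafayelyan, and Unser used this recursion to locate the frontier between stability and chaos for the error function activation. In this work, we give a shorter proof of their result, with a misprint in the formula corrected. The two scalars are the endpoints of nested intervals, so they converge. Rolle's theorem and a tangent line to the sine then decide whether the intervals shrink to a point. The proof needs no counting of fixed points, no auxiliary sequence, and no separate treatment of zero input or of the frontier itself. It also gives an explicit lower bound on the distance between chaotic trajectories and covers the sign activation.
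\end{abstract}

\section{Introduction}

In reservoir computing (RC), a recurrent network with random weights processes a time series, and only a linear readout is learned \cite{jaeger}. For the readout to be meaningful, the network must eventually forget how it was initialized. Strong internal weights work against this, whereas a strong input helps by saturating the neurons. Mean-field studies of this competition include \cite{molgedey,massar,wainrib}.

For infinitely many neurons, the network is described by a recurrent kernel (RK) \cite{hermans,dong2020}. Dong, B\"orve, Rafayelyan, and Unser \cite{dong2022} analyzed the stability of this kernel. Their main result, Proposition~1 in \cite{dong2022}, gives the frontier between stability and chaos for the erf activation in closed form.

Their proof has three stages. A second-derivative computation shows that the update of the variance is concave and has a unique fixed point. The variance is then frozen at this value, which replaces the covariance by an auxiliary sequence, and the fixed points of the frozen update are counted. Finally, the slope of the frozen update is set to one. Further arguments would be needed to return from the auxiliary sequence to the true one, to determine which side of the resulting curve is stable, to treat zero input and the curve itself, and to invert the curve.

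The same recursion describes wide feedforward networks, with the bias in place of the input. In that setting, the slope criterion appears in Poole \textit{et al.}\ \cite{poole}, and criticality for erf is worked out by Doshi, He, and Gromov \cite{doshi}. The global analyses that we know also pass through a fixed variance. Joudaki and Hofmann \cite{joudaki} use Hermite expansions to prove convergence for general activations when the variance is constant. Combette, Pustelnik, and Venaille \cite{combette} compare the true update with the frozen one, and note that the transient may affect which fixed point is selected.

In this paper, we follow the variance and the covariance together. The first decreases and the second increases, so both converge before anything is known about fixed points. Once they are written as angles, the concavity of the sine decides whether their limits agree. The tools are classical. Two-sided monotone iteration is standard for mixed monotone maps \cite{guo}, and \cite{dong2022} already uses monotone sequences and the convexity of the arcsine for its one-dimensional maps. Our contribution is their use on the coupled recursion, with an explicit trapped interval that replaces the slope criterion.

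Section~II recalls the model. Section~III states the main result, followed by the two companion results of \cite{dong2022} on the sign function and the rectified linear unit (ReLU). The main result is proved in Appendix~\ref{app: erf}, using only one-variable calculus.

\section{Theoretical Background}

\subsection{Reservoir Computing}

\subsubsection{Definition}
A reservoir with $N$ neurons, activation $f$, and unit-norm inputs $\ii\te$ evolves according to
\begin{equation}
    \xx\tee = \frac{1}{\sqrt N} f\big(\WW_r \xx\te + \WW_i \ii\te\big).
\end{equation}
The entries of $\WW_r$ and $\WW_i$ are independent centered Gaussians with standard deviations $\sigma_r$ and $\sigma_i$.

\subsubsection{Stability}
To test whether the initial state is forgotten, one runs two copies $\xx_1\te$ and $\xx_2\te$ with common weights and inputs, from independent $\mathcal N(0,\mathbf I/N)$ states. The quantity of interest is $\|\xx_1\te-\xx_2\te\|^2$.

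\subsection{Recurrent Kernels}

\subsubsection{Definition}
The RK replaces the squared norm of either copy by a deterministic sequence $\Geq\te$, and their scalar product by a deterministic sequence $\Gneq\te$. These start from
\begin{equation}
    \Geq^{(0)} = 1, \qquad \Gneq^{(0)} = 0.
\end{equation}
Their next values are $\mathbb E[f(X)^2]$ and $\mathbb E[f(X)f(Y)]$, where $(X,Y)$ is a centered Gaussian pair with common variance $u_t$ and covariance $v_t$ given by
\begin{equation}
    u_t = \sigma_r^2 \Geq\te + \sigma_i^2, \qquad v_t = \sigma_r^2 \Gneq\te + \sigma_i^2.
\end{equation}
These expectations have known closed forms for our three activations \cite{williams,cho}. As in \cite{dong2022}, the propositions below are statements about the resulting recursions, and do not assert convergence of finite reservoirs to the RK.

\subsubsection{Stability}
The squared distance between the copies becomes
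\begin{equation}
    \LL\te = 2\big(\Geq\te - \Gneq\te\big).
\end{equation}
Following \cite{dong2022}, the dynamics are called \textit{stable} if $\LL\te \to 0$ and \textit{chaotic} if $\LL\te$ has a positive limit. When $\sigma_r = 0$, the two sequences are equal and constant from $t=1$ on, and stability is trivial. We therefore assume $\sigma_r > 0$ and $\sigma_i \geq 0$.

\section{Results}

\subsection{Erf activation function}

For $f = \operatorname{erf}$, the recursion is
\begin{equation}
    \label{eq: erf}
    \begin{cases}
    \Geq\tee = \dfrac{2}{\pi}\arcsin\dfrac{2u_t}{1+2u_t}, \\[2ex]
    \Gneq\tee = \dfrac{2}{\pi}\arcsin\dfrac{2v_t}{1+2u_t}.
    \end{cases}
\end{equation}

\begin{theorem}
\label{thm: erf}
Both sequences in Eq.~\eqref{eq: erf} converge. The formula
\begin{equation}
    \label{eq: psi}
    \psi(\sigma_r)^2 = \frac{4\sigma_r^4}{\pi^2} - \frac14 - \frac{2\sigma_r^2}{\pi}\arcsin\frac{16\sigma_r^4-\pi^2}{16\sigma_r^4+\pi^2}
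\end{equation}
defines an increasing bijection $\psi$ from $[\sqrt\pi/2,\infty)$ onto $[0,\infty)$. For $\sigma_r \geq \sqrt\pi/2$, the dynamics are
\begin{itemize}
    \item stable when $\sigma_i \geq \psi(\sigma_r)$,
    \item chaotic when $\sigma_i < \psi(\sigma_r)$.
\end{itemize}
For all $\sigma_r$ and $\sigma_i$, they are
\begin{itemize}
    \item stable when $\sigma_r \leq \psi^{-1}(\sigma_i)$,
    \item chaotic when $\sigma_r > \psi^{-1}(\sigma_i)$.
\end{itemize}
\end{theorem}

This is Proposition~1 of \cite{dong2022} with a necessary correction. Eq.~(14) of that paper has $\psi$ in place of $\psi^2$, and $4\sigma_r^2/\pi$ in place of $4\sigma_r^4/\pi^2$. As printed, it gives $\psi(\sqrt\pi/2) = 3/4$, which contradicts the value $\psi^{-1}(0) = \sqrt\pi/2$ stated there. Eliminating the fixed point between Eqs.~(27) and (28) of \cite{dong2022} gives exactly our Eq.~\eqref{eq: psi}, so this is the intended formula.

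The proof also measures how far apart chaotic trajectories remain. Let $\gamma \in [0,\pi/2)$ solve $\tan\gamma - \gamma = \pi\sigma_i^2/(2\sigma_r^2)$. Then $\LL\te$ is nonincreasing and, for every $t$,
\begin{equation}
    \label{eq: lower bound}
    \LL\te \geq \frac{4}{\pi}\,\frac{1-\sin\gamma}{\cos\gamma} - \frac{1}{\sigma_r^2}.
\end{equation}
The right-hand side is positive exactly in the chaotic region. Without input, it equals $4/\pi - 1/\sigma_r^2$.

\subsection{Sign activation function}

For $f = \operatorname{sign}$, the recursion is
\begin{equation}
    \label{eq: sign}
    \Geq\tee = 1, \qquad \Gneq\tee = \frac{2}{\pi}\arcsin\frac{v_t}{u_t}.
\end{equation}

\begin{theorem}
\label{thm: sign}
For all $\sigma_r>0$ and $\sigma_i \geq 0$, the sequence $\LL\te$ has a limit $l>0$. Moreover, $l \sim 16\sigma_r^2/(\pi^2\sigma_i^2)$ as $\sigma_i/\sigma_r \to \infty$.
\end{theorem}

This is Proposition~2 and Eq.~(17) of \cite{dong2022}. In Appendix~\ref{app: sign}, we obtain it by setting one parameter to zero in the proof for erf.

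\subsection{ReLU activation function}

For $f = \operatorname{ReLU}$, the recursion is $\Geq\tee = u_t/2$ and $\Gneq\tee = K_{u_t}(v_t)$, where
\begin{equation}
    K_u(v) = \frac{1}{2\pi}\left(v\arccos\left(-\frac vu\right) + \sqrt{u^2-v^2}\right).
\end{equation}

\begin{theorem}
\label{thm: relu}
For all $\sigma_i$ and $t$, we have $0 \leq \LL\te \leq 2(\sigma_r^2/2)^t$. In particular, the dynamics are stable when $\sigma_r < \sqrt2$.
\end{theorem}

The second assertion is Proposition~3 of \cite{dong2022}. Here too the variance need not be frozen, as the usual contraction estimate applies directly to $\LL\te$ (Appendix~\ref{app: relu}).

\section{Discussion}

We have derived the erf frontier from the coupled recursion itself. One induction gives convergence, Rolle's theorem gives a necessary condition for chaos, and a second induction shows that this condition is sufficient.

Two features keep the argument short. First, uniqueness of the variance fixed point is never used. It fails when $\sigma_i=0$ and $\sigma_r>\sqrt\pi/2$, so a proof based on it needs an additional case. Second, no dynamics are frozen or linearized. There is thus no transient error to control, and the frontier, where linearization is inconclusive, is treated with the rest of the stable region.

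The proof does rely on the arcsine form of the kernel. It does not replace the analyses of \cite{joudaki,combette} for activations such as the hyperbolic tangent, where an explicit trapped interval would be of interest.

\begin{thebibliography}{99}

\bibitem{jaeger} H. Jaeger, ``The `echo state' approach to analysing and training recurrent neural networks,'' GMD Report 148, 2001.

\bibitem{molgedey} L. Molgedey, J. Schuchhardt, and H. G. Schuster, ``Suppressing chaos in neural networks by noise,'' \textit{Phys. Rev. Lett.}, vol.~69, p.~3717, 1992.

\bibitem{massar} M. Massar and S. Massar, ``Mean-field theory of echo state networks,'' \textit{Phys. Rev. E}, vol.~87, 042809, 2013.

\bibitem{wainrib} G. Wainrib and M. N. Galtier, ``A local echo state property through the largest Lyapunov exponent,'' \textit{Neural Networks}, vol.~76, pp.~39--45, 2016.

\bibitem{hermans} M. Hermans and B. Schrauwen, ``Recurrent kernel machines: Computing with infinite echo state networks,'' \textit{Neural Computation}, vol.~24, pp.~104--133, 2012.

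\bibitem{dong2020} J. Dong, R. Ohana, M. Rafayelyan, and F. Krzakala, ``Reservoir computing meets recurrent kernels and structured transforms,'' in \textit{Adv. Neural Inf. Process. Syst.}, 2020.

\bibitem{dong2022} J. Dong, E. B\"orve, M. Rafayelyan, and M. Unser, ``Asymptotic stability in reservoir computing,'' arXiv:2206.03854, 2022.

\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, ``Exponential expressivity in deep neural networks through transient chaos,'' arXiv:1606.05340, 2016.

\bibitem{doshi} D. Doshi, T. He, and A. Gromov, ``Critical initialization of wide and deep neural networks through partial Jacobians: General theory and applications,'' arXiv:2111.12143, 2021.

\bibitem{joudaki} A. Joudaki and T. Hofmann, ``Emergence of globally attracting fixed points in deep neural networks with nonlinear activations,'' arXiv:2410.20107, 2024.

\bibitem{combette} A. Combette, N. Pustelnik, and A. Venaille, ``Correlation flow governs learning at criticality,'' arXiv:2608.08350, 2026.

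\bibitem{guo} D. Guo and V. Lakshmikantham, ``Coupled fixed points of nonlinear operators with applications,'' \textit{Nonlinear Analysis}, vol.~11, pp.~623--632, 1987.

\bibitem{williams} C. K. I. Williams, ``Computing with infinite networks,'' in \textit{Adv. Neural Inf. Process. Syst.}, 1996.

\bibitem{cho} Y. Cho and L. K. Saul, ``Kernel methods for deep learning,'' in \textit{Adv. Neural Inf. Process. Syst.}, 2009.

\end{thebibliography}

\appendices

\section{Technical results for $f = \operatorname{erf}$}
\label{app: erf}

\subsection{Study of $\Geq$ and $\Gneq$}

Set $a_t = \frac\pi2\Geq\te$ and $b_t = \frac\pi2\Gneq\te$, so that $\LL\te = \frac4\pi(a_t-b_t)$. With
\begin{equation}
    \kappa = \frac{\pi}{4\sigma_r^2}, \qquad \rho = \frac{\pi\sigma_i^2}{2\sigma_r^2}, \qquad D_t = \kappa+\rho+a_t,
\end{equation}
Eq.~\eqref{eq: erf} reads
\begin{equation}
    \label{eq: angles}
    \sin a_{t+1} = \frac{\rho+a_t}{D_t} = 1-\frac{\kappa}{D_t}, \quad\
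    \sin b_{t+1} = \frac{\rho+b_t}{D_t}.
\end{equation}
This update preserves $0 \leq b_t \leq a_t \leq \pi/2$.

The intervals $I_t = [b_t,a_t]$ are nested. Indeed, $I_1 \subseteq I_0 = [0,\pi/2]$. If $I_t \subseteq I_{t-1}$, then $D_t \leq D_{t-1}$ and $b_t \geq b_{t-1}$, so Eq.~\eqref{eq: angles} gives $I_{t+1} \subseteq I_t$. Hence $a_t$, $b_t$, $D_t$ converge to limits $a \geq b$ and $D>0$, which also satisfy Eq.~\eqref{eq: angles}.

\subsection{Study of the limiting interval}

On $[0,\pi/2)$, the function $p(x) = \tan x - x$ increases strictly from $0$ to $\infty$, and
\begin{equation}
    q(x) = \frac{1-\sin x}{\cos x} = \sqrt{\frac{1-\sin x}{1+\sin x}}
\end{equation}
decreases strictly from $1$ to $0$. Define $\gamma$ by $p(\gamma) = \rho$. We show that
\begin{equation}
    \label{eq: criterion}
    b<a \iff \kappa < q(\gamma).
\end{equation}

\textit{Suppose that $b<a$.} By Eq.~\eqref{eq: angles}, the strictly concave function $D\sin x - x - \rho$ vanishes at $b$ and $a$, so it is positive in between. Rolle's theorem gives $\xi \in (b,a)$ with $D = 1/\cos\xi$. Positivity at $\xi$ reads $p(\xi)>\rho$, so $\xi>\gamma$ and
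\begin{equation}
    \kappa = D(1-\sin a) < D(1-\sin\xi) = q(\xi) < q(\gamma).
\end{equation}

\textit{Suppose that $\varepsilon = q(\gamma)-\kappa > 0$.} We show by induction that every $I_t$ contains $[\gamma,\gamma+\varepsilon]$. For $x \in [0,\pi/2]$, the tangent bound $\sin x \leq \sin\gamma + (x-\gamma)\cos\gamma$ gives
\begin{equation}
    \label{eq: tangent}
    \sin x \geq 1-\kappa\cos\gamma \implies x \geq \gamma+\varepsilon.
\end{equation}
Taking $x = \pi/2$ settles $t=0$. If the inclusion holds at time $t$, then $\rho+\gamma = \tan\gamma$ yields
\begin{equation}
    \rho+b_t \leq \tan\gamma, \qquad D_t \geq q(\gamma)+\tan\gamma = \frac{1}{\cos\gamma}.
\end{equation}
By Eq.~\eqref{eq: angles}, $\sin b_{t+1} \leq \sin\gamma$ and $\sin a_{t+1} \geq 1-\kappa\cos\gamma$. Thus $b_{t+1} \leq \gamma$, and $a_{t+1} \geq \gamma+\varepsilon$ by Eq.~\eqref{eq: tangent}. It follows that $a_t-b_t \geq \varepsilon$ for all $t$, which proves Eqs.~\eqref{eq: criterion} and \eqref{eq: lower bound}.

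\subsection{Equation of the frontier}

If $\sigma_r < \sqrt\pi/2$, then $\kappa > 1 \geq q(\gamma)$ and the dynamics are stable. Otherwise, $\kappa = q(\theta)$ for a unique $\theta \in [0,\pi/2)$, with
\begin{equation}
    \sin\theta = \frac{1-\kappa^2}{1+\kappa^2} = \frac{16\sigma_r^4-\pi^2}{16\sigma_r^4+\pi^2}, \qquad
    \tan\theta = \frac{1-\kappa^2}{2\kappa}.
\end{equation}
Eq.~\eqref{eq: psi} and the definition of $\gamma$ become
\begin{equation}
    \psi(\sigma_r)^2 = \frac{1-\kappa^2}{4\kappa^2} - \frac{\theta}{2\kappa} = \frac{p(\theta)}{2\kappa}, \qquad
    \sigma_i^2 = \frac{p(\gamma)}{2\kappa}.
\end{equation}
By Eq.~\eqref{eq: criterion}, chaos is equivalent to $\gamma<\theta$, that is, to $\sigma_i < \psi(\sigma_r)$. In all other cases, $a=b$ and the dynamics are stable.

As $\sigma_r$ increases from $\sqrt\pi/2$ to $\infty$, the angle $\theta$ increases continuously from $0$ to $\pi/2$. Hence $\psi^2 = p(\theta)/(2q(\theta))$ increases strictly and continuously from $0$ to $\infty$. This gives the bijection and the statements involving $\psi^{-1}$, and completes the proof of Proposition~\ref{thm: erf}. \qed

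\section{Technical results for $f = \operatorname{sign}$}
\label{app: sign}

With $a_t$, $b_t$, and $\rho$ defined as before, Eq.~\eqref{eq: sign} is Eq.~\eqref{eq: angles} with $\kappa = 0$. Here $a_t = \pi/2$ and $D_t = \rho+\pi/2 > 0$, so both inductions of Appendix~\ref{app: erf} apply unchanged. They show that $l$ exists and that $l \geq \frac4\pi q(\gamma) > 0$.

For $\delta = \pi/2-b \in (0,\pi/2]$, the identity $D\sin b = \rho+b$ reads
\begin{equation}
    \frac{1-\cos\delta}{\delta} = \frac{1}{\rho+\pi/2}.
\end{equation}
The left-hand side is continuous and positive on $(0,\pi/2]$, so $\rho \to \infty$ forces $\delta \to 0$. Therefore $\delta \sim 2/\rho$ and $l = 4\delta/\pi \sim 16\sigma_r^2/(\pi^2\sigma_i^2)$. \qed

\section{Technical results for $f = \operatorname{ReLU}$}
\label{app: relu}

By induction, $u_t>0$ for all $t$. For $u>0$, the function $K_u$ is nonnegative on $[0,u]$, with $K_u(u) = u/2$ and
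\begin{equation}
    K_u'(v) = \frac{1}{2\pi}\arccos\left(-\frac vu\right) \in \left[0,\frac12\right].
\end{equation}
If $0 \leq v_t \leq u_t$, the mean value theorem gives
\begin{align}
    0 \leq \LL\tee &= 2\big(K_{u_t}(u_t)-K_{u_t}(v_t)\big) \nonumber\\
    &\leq u_t-v_t = \frac{\sigma_r^2}{2}\LL\te,
\end{align}
and consequently $0 \leq v_{t+1} \leq u_{t+1}$. Since $0 \leq v_0 \leq u_0$ and $\LL^{(0)} = 2$, Proposition~\ref{thm: relu} follows by induction. \qed

\end{document}
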